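# Exact Convergence Exponents of the Proximal Point Method under Hölder Metric Subregularity and Finite Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a maximal monotone operator is metrically subregular of order $q\in(0,1)$ at a solution, the proximal point method with constant steps is known to converge locally with error $O(k^{-\frac{q}{2(1-q)}})$. We determine the exact worst-case exponent when the operator has a prescribed smoothness. Consider maximal monotone inclusions $0\in F(x)+G(x)$ in $\mathbb R^n$, $n\ge2$, where $F$ has Hölder smoothness $m>1$ and $G$ is definable from restricted analytic functions and real powers (for instance, semialgebraic). The known exponent is exact for $m\le2-q$, it doubles for $m\ge1/q$, and in between the exact exponent is $\frac{q(m-1)}{m-2mq+q}$. For monotone equations $F(x)=0$ in an infinite-dimensional Hilbert space there is no intermediate regime: the known exponent is exact for $m\le1/q$, and it at least doubles for $m>1/q$. We also find the exact exponents for steps of order $k^s$ with $s>-1/2$. The upper bounds hold for all hybrid proximal extragradient methods and allow nonisolated solutions, with constants depending on the limit point.

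## 1 Introduction

Let $T\colon H\rightrightarrows H$ be a maximal monotone operator on a real Hilbert space, and let $S:=T^{-1}(0)$. Recall that $T$ is *metrically $q$-subregular* at $\bar x\in S$ if there are $c,\delta>0$ such that

$$d(x;S)\le c\,d\big(0;T(x)\big)^q\quad\text{for all }x\in B(\bar x,\delta).\tag{1.1}$$

This is a standard assumption in the quantitative analysis of the *proximal point method* (PPM) $x_{k+1}=(I+\lambda_kT)^{-1}(x_k)$; see [5, 14, 19] for the classical theory. For $q=1$ it yields linear convergence [11], and it is necessary for a uniform linear rate [13]. For $q\in(0,1)$ and constant steps, Li and Mordukhovich [12, Theorem 7.3] proved that

$$d(x_k;S)=O\big(k^{-\frac{q}{2(1-q)}}\big).\tag{1.2}$$

Estimates of this type were later obtained for averaged fixed point iterations [4] and for inexact proximal methods [22].

Twice the exponent in (1.2) is available for subdifferentials through the Łojasiewicz inequality [1]. It is also available under uniform monotonicity [17], or under the growth condition $\langle v,x-P_S(x)\rangle\ge\mathrm{const}\cdot d(x;S)^{1+1/q}$ for $v\in T(x)$; see [10, Theorem 8.7]. These assumptions exclude rotations, which are typical of saddle point problems and which produce the worst case for the PPM residual [9]. This leaves open which rate (1.1) really implies for variational inequalities and optimality systems.

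The main goal of this paper is to answer this question in terms of the *smoothness* of the data. For $m=p+\nu$ with $p\in\mathbb N$ and $\nu\in(0,1]$, let $\mathcal H^m$ be the class of mappings whose $p$th Fréchet derivative is locally $\nu$-Hölder. Thus $\mathcal H^2$ consists of the mappings with locally Lipschitz derivative. Call $\theta$ the *exact exponent* of a class of operators satisfying (1.1) if every PPM sequence converging to $\bar x$ has $\|x_k-\bar x\|=O(k^{-\theta})$, and some such sequence has $\limsup k^\theta\|x_k-\bar x\|>0$.

Our first result concerns maximal monotone operators $T=F+G$ on $\mathbb R^n$, $n\ge2$, where $F\in\mathcal H^m$ and $G$ is tame in the sense of Section 2. The normal cone mapping of any closed convex semialgebraic set is tame. For constant steps the exact exponent of this class is

$$\theta=\begin{cases}\dfrac{q}{2(1-q)}&\text{if }1<m\le2-q,\\[2mm]\dfrac{q(m-1)}{m-2mq+q}&\text{if }2-q\le m\le1/q,\\[2mm]\dfrac{q}{1-q}&\text{if }m\ge1/q.\end{cases}\tag{1.3}$$

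In particular, a Lipschitz Jacobian improves (1.2) for every $q\in(0,1)$. For $q=\frac12$ it turns the rate $k^{-1/2}$ into $k^{-1}$.

Our second result concerns single-valued monotone mappings $T=F\in\mathcal H^m$ on an infinite-dimensional Hilbert space. If $m\le1/q$, the exponent in (1.2) is exact. If $m>1/q$, the exact exponent is $1/(\ell-1)\ge q/(1-q)$, where $\ell$ is the largest odd integer not exceeding $1/q$. For $\ell=1$ this means convergence faster than every power.

Both results are proved for steps of order $k^s$ with $s>-\frac12$. The upper bounds hold for the whole hybrid proximal extragradient framework of Solodov and Svaiter [21]. Solutions need not be isolated, but we do not claim that the constants are uniform in the limit point.

The finite-dimensional proof has three steps. First, if the iterates stay too long at one distance from their limit, suitable weighted averages of them exhibit a slow rotation. Second, monotonicity carries this rotation, with unchanged frequency, to much smaller scales. Third, at those scales $F$ is close to its Taylor polynomial, and tame operators admit no such rotation. The averaging uses the Fitzpatrick function [8] and is a form of the transportation formula of [6], which was applied to ergodic averages in [16]. The third step compares two scales, in the spirit of the work of Bénilan and Crandall [3] on homogeneous operators.

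Section 2 collects preliminaries. Section 3 proves the finite-dimensional upper bounds, and Section 4 shows that they are exact. Section 5 treats Hilbert spaces and includes a pointbased characterization of $q$-subregularity for sufficiently smooth monotone mappings with a unique zero. Section 6 gives applications to variational inequalities and splitting, together with a converse theorem.

We write $B(x,r)$ for the open ball, $\mathbb B$ for the closed unit ball, $P_S$ for the projection onto $S$, and $\mathbf i$ for the imaginary unit. The letter $C$ denotes a positive constant that may change from line to line. Throughout the paper,

$$q\in(0,1),\qquad a:=\frac1q,\qquad\alpha:=a-1,\qquad s>-\frac12,\qquad\theta_0:=\frac{1+2s}{2\alpha}.$$

## 2 Preliminaries from Monotone Operator Theory and Tame Geometry

In this section $T$ is maximal monotone on $H$ and $S\ne\emptyset$; see [2] for background. For $\epsilon\ge0$, the *enlargement* $T^\epsilon(y)$ consists of all $v$ such that $\langle y-u,v-w\rangle\ge-\epsilon$ for every $(u,w)\in\operatorname{gph}T$. In particular, $T^0=T$. The *Fitzpatrick function*

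$$\Phi(y,v):=\sup\big\{\langle y,w\rangle+\langle u,v\rangle-\langle u,w\rangle\ \big|\ (u,w)\in\operatorname{gph}T\big\}$$

is convex and satisfies

$$\Phi(y,v)\ge\langle y,v\rangle,\qquad v\in T^\epsilon(y)\iff\Phi(y,v)\le\langle y,v\rangle+\epsilon.\tag{2.1}$$

If $0\in T(0)$, then $\Phi\ge0=\Phi(0,0)$. Part (i) of the next lemma is the well-known Brøndsted–Rockafellar property of enlargements [6].

**Lemma 2.1 (return to the graph).** *Let $v\in T^\epsilon(y)$ and $h>0$.*

(i) *There is $(u,w)\in\operatorname{gph}T$ with $\|u-y\|\le h$ and $\|w-v\|\le\epsilon/h$.*

(ii) *If* (1.1) *holds, $\|y-\bar x\|<\delta/2$, and $d(y;S)\ge2h$, then $h^a\le c^a(\|v\|+\epsilon/h)$.*

**Proof.** In (i) we may assume that $\epsilon>0$. Put $t:=h^2/\epsilon$. Minty's theorem gives $(u,w)\in\operatorname{gph}T$ with $u+tw=y+tv$. Then $\|u-y\|^2/t=t\|w-v\|^2\le\epsilon$, which proves (i). In (ii) this point satisfies $u\in B(\bar x,\delta)$ and $d(u;S)\ge h$, so (1.1) gives the claim. $\square$

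**Definition 2.2 (proximal sequences).** *Fix $\sigma\in[0,1)$ and steps satisfying $\lambda_-k^s\le\lambda_k\le\lambda_+k^s$ for all $k\in\mathbb N$, where $\lambda_\pm>0$. We call $\{x_k\}_{k\ge1}$ a* PROXIMAL SEQUENCE *for $T$ if there are $y_k,v_k\in H$ and $\epsilon_k\ge0$ with*

$$v_k\in T^{\epsilon_k}(y_k),\qquad x_{k+1}=x_k-\lambda_kv_k,\qquad\|y_k-x_{k+1}\|^2+2\lambda_k\epsilon_k\le\sigma^2\|y_k-x_k\|^2.\tag{2.2}$$

This is the method of [21], and for $\sigma=0$ it is the PPM. Put $\Delta_k:=\|y_k-x_k\|$ and $z_k:=(I+\lambda_kT)^{-1}(x_k)$. The following estimates are standard.

**Lemma 2.3 (one-step estimates).** *For every $\hat x\in S$ we have*

$$2\lambda_k\big(\langle v_k,y_k-\hat x\rangle+\epsilon_k\big)+(1-\sigma^2)\Delta_k^2\le\|x_k-\hat x\|^2-\|x_{k+1}-\hat x\|^2,\tag{2.3}$$

*and both terms on the left are nonnegative. Moreover,*

$$\lambda_k\|v_k\|\le2\Delta_k,\qquad\|x_{k+1}-z_k\|\le\Delta_k,\qquad\|x_k-z_k\|\le2\Delta_k.\tag{2.4}$$

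**Proof.** The right-hand side of (2.3) equals $2\lambda_k\langle v_k,y_k-\hat x\rangle+\Delta_k^2-\|y_k-x_{k+1}\|^2$, so (2.3) follows from (2.2). Nonnegativity follows from $0\in T(\hat x)$.

Next let $w:=(x_k-z_k)/\lambda_k\in T(z_k)$. Then $z_k-x_{k+1}=\lambda_k(v_k-w)$ and $\langle y_k-z_k,v_k-w\rangle\ge-\epsilon_k$. Hence

$$\|y_k-z_k\|^2+\|z_k-x_{k+1}\|^2\le\|y_k-x_{k+1}\|^2+2\lambda_k\epsilon_k\le\Delta_k^2,$$

and the triangle inequality gives (2.4). $\square$

By (2.3) the distances from $x_k$ to each point of $S$ are nonincreasing. Therefore

$$\|x_i-x_k\|\le2d(x_k;S)\quad\text{for all }i\ge k.\tag{2.5}$$

In finite dimensions every proximal sequence converges to a point of $S$. Indeed, $\sum\Delta_k^2<\infty$ and $\sum\lambda_k^2=\infty$ give $\liminf\Delta_k/\lambda_k=0$. By (2.4) some cluster point lies in $S$, and by (2.3) it is the limit.

**Lemma 2.4 (dyadic criterion).** *Let $\{r_k\}$ be nonnegative and nonincreasing, and let $\theta,M>0$. Suppose that for each $k\ge k_0$ either $r_k\le Mk^{-\theta}$ or $r_{2k}\le2^{-\theta}r_k$. Then $r_k\le Ck^{-\theta}$ for all $k$, where $C$ depends only on $\theta$, $M$, $k_0$, and an upper bound for $r_1$.*

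**Proof.** The numbers $b_j:=(2^jk_0)^\theta r_{2^jk_0}$ satisfy $b_{j+1}\le\max\{b_j,2^\theta M\}$, so they are bounded. Monotonicity handles the remaining indices. $\square$

The next proposition adapts (1.2) to our setting; compare [12, 22]. It is the baseline that we shall improve.

**Proposition 2.5 (rate without smoothness).** *Under* (1.1), *every proximal sequence with $x_1\in B(\bar x,\delta)$ converges in norm to some $x_\infty\in S$, and $\|x_k-x_\infty\|\le Ck^{-\theta_0}$ with $C$ independent of the sequence.*

**Proof.** Put $d_k:=d(x_k;S)$. Summing (2.3) with $\hat x=P_S(x_k)$, we find $i\in[k,2k)$ with $\Delta_i\le Cd_kk^{-1/2}$. Since $z_i\in B(\bar x,\delta)$, it follows from (1.1) and (2.4) that

$$d_{2k}\le d_{i+1}\le\Delta_i+c(2\Delta_i/\lambda_i)^q\le Cd_kk^{-1/2}+C\big(d_kk^{-\frac12-s}\big)^q.$$

If $d_k>Mk^{-\theta_0}$, the right-hand side is at most $C(k^{-1/2}+M^{q-1})d_k$. This is at most $2^{-\theta_0}d_k$ for large $M$ and $k$. Now apply Lemma 2.4 and (2.5). $\square$

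A set or a multifunction in finite dimensions is called *tame* if it is definable in $\mathbb R_{\rm an}^{\mathbb R}$, the real field expanded by restricted analytic functions and all real powers [15]. Semialgebraic and globally subanalytic sets are tame. We use the following facts from [7, 15].

- **(T1)** Sets defined from tame sets by first-order formulas are tame. Every tame multifunction with nonempty values has a tame selection.
- **(T2)** Every point in the closure of a tame set is the limit, as $t\downarrow0$, of a tame curve in that set.
- **(T3)** A tame function $f\colon(0,1)\to(0,\infty)$ with $f(0+)=0$ is continuous and strictly increasing near $0$, and $f(t)=bt^\gamma(1+o(1))$ as $t\downarrow0$ for some $b,\gamma>0$.

## 3 Convergence Rates in Finite Dimensions

Smoothness enters this section only through the following condition at a single point.

**Definition 3.1 (tame models).** *A multifunction $T\colon\mathbb R^n\rightrightarrows\mathbb R^n$ has a* TAME MODEL OF ORDER *$m>1$ at $\bar x$ if there are a tame multifunction $T_0$ and a constant $L$ such that, for all $x$ near $\bar x$,*

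$$T(x)\subset T_0(x)+L\|x-\bar x\|^m\mathbb B\quad\text{and}\quad T_0(x)\subset T(x)+L\|x-\bar x\|^m\mathbb B.\tag{3.1}$$

If $T=F+G$ with $F\in\mathcal H^m$ and $G$ tame, we obtain such a model at any point by replacing $F$ with its Taylor polynomial. Define

$$\beta:=\max\Big\{\alpha,\ \frac{m\alpha}{m-1}-1\Big\},\qquad\theta(q,m,s):=\max\Big\{\theta_0,\ \frac{1+s}{\beta}\Big\}.\tag{3.2}$$

For $s=0$ this is the exponent (1.3).

The first lemma excludes rotations with small frequency $\omega$ at scales $\rho$ where the error of the model is negligible.

**Lemma 3.2 (absence of slow rotations).** *Let $T$ be monotone with a tame model of order $m$ at $0$. Let $\rho_j,\omega_j>0$ satisfy $\rho_j\to0$, $\omega_j\to0$, and $\rho_j^{m-1}/\omega_j\to0$. Suppose that each of the pairs $(y,w)$ and $(y',w')$ is the limit of a sequence of the form*

$$\big(u_j/\rho_j,\ v_j/(\omega_j\rho_j)\big)\quad\text{with }(u_j,v_j)\in\operatorname{gph}T.$$

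*If $\langle y,w\rangle=\langle y',w'\rangle=\langle y,w'\rangle+\langle y',w\rangle=0$, then $\langle y,w'\rangle=0$.*

**Proof.** Let $Z$ be the tame set of all tuples $(\rho,\omega,\eta,Y,W,Y',W')$ such that

$$\rho,\omega>0,\qquad\eta=\rho^{m-1}/\omega,\qquad\omega\rho W\in T_0(\rho Y),\qquad\omega\rho W'\in T_0(\rho Y').$$

Since $\rho_j^m=o(\omega_j\rho_j)$, the first inclusion in (3.1) shows that $(0,0,0,y,w,y',w')$ lies in the closure of $Z$. By (T2) there is a tame curve in $Z$ converging to this point. By (T3) we can parametrize it by $\rho$, and then $\omega(\rho)=b\rho^\gamma(1+o(1))$ with $b,\gamma>0$.

Fix $t>0$. Take the first point of $\operatorname{gph}T_0$ at the parameter $\rho$ and the second at the parameter $t\rho$. The second inclusion in (3.1) and the monotonicity of $T$ give

$$\big\langle\rho Y(\rho)-t\rho Y'(t\rho),\ \omega(\rho)\rho W(\rho)-\omega(t\rho)t\rho W'(t\rho)\big\rangle\ge-O(\rho^{m+1}).$$

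Divide by $\omega(\rho)\rho^2$ and let $\rho\downarrow0$. Since $\eta(\rho)\to0$, we obtain

$$0\le\langle y-ty',\,w-t^{1+\gamma}w'\rangle=(t-t^{1+\gamma})\langle y,w'\rangle.$$

The factor $t-t^{1+\gamma}$ takes both signs, and hence $\langle y,w'\rangle=0$. $\square$

The next theorem is the core of the argument. It says that a probability distribution near the graph of $T$ cannot be too close to stationary for the flow $\dot y=-v$, even if stationarity is tested only on polynomials of degree at most two. When $0\in S$, we write

$$N_S:=\{u\mid\langle u,\hat x\rangle\le0\text{ for all }\hat x\in S\}.$$

Since $d(u;S)=\|u\|$ on this convex cone, we have

$$d(y;S)\ge\|y\|-2d(y;N_S)\quad\text{for all }y.\tag{3.3}$$

**Theorem 3.3 (averaged growth estimate).** *Let $T$ be maximal monotone on $\mathbb R^n$. Assume that it is metrically $q$-subregular at $0\in S$ and has a tame model of order $m>1$ there. For every $\kappa\in(0,1]$ there is $\eta>0$ with the following property. Let $(y,v,\epsilon)$ be a random triple on a finite probability space with $v\in T^\epsilon(y)$, and let $r\in(0,\eta]$ and $\mu>0$ satisfy*

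$$\|y\|\le r,\qquad\mathbb E\|y\|\ge\kappa r,\qquad\mathbb E\,d(y;N_S)+\mathbb E\|v\|\le\eta r,\tag{3.4}$$

$$r\|\mathbb Ev\|+\big\|\mathbb E(vy^\top+yv^\top)\big\|+\mathbb E\epsilon\le\mu r^2.\tag{3.5}$$

*Then $\mu\ge\eta r^\beta$.*

**Proof.** Otherwise there is a sequence of such data with $\eta\to0$ and $\mu<\eta r^\beta$. We suppress its index, and all limits and symbols $O$, $o$ refer to this sequence. In particular, $r\to0$ and $\mu=o(r^\beta)$.

**Step 1: weighted averages are close to the graph.** A *weight* is a random variable $\phi$ with values in $[0,1]$. Put $y_\phi:=\mathbb E(\phi y)$ and $v_\phi:=\mathbb E(\phi v)$. Taking the trace in (3.5) and using (2.1), we get

$$0\le\mathbb E\Phi(y,v)\le\mathbb E\langle y,v\rangle+\mathbb E\epsilon=O(\mu r^2).\tag{3.6}$$

Let $(y',v',\epsilon')$ be an independent copy of $(y,v,\epsilon)$, and put $b:=\langle y,v'\rangle+\langle y',v\rangle$. Convexity and (2.1) give

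$$\tfrac14\langle y+y',v+v'\rangle\le\tfrac12\Phi(y,v)+\tfrac12\Phi(y',v').$$

Using (2.1) again, we obtain $b\le\Phi(y,v)+\epsilon+\Phi(y',v')+\epsilon'$. The right-hand side is nonnegative, so the positive part of $b$ has expectation $O(\mu r^2)$. Also $\mathbb Eb=2\langle\mathbb Ey,\mathbb Ev\rangle=O(\mu r^2)$. Hence $\mathbb E|b|=O(\mu r^2)$. It follows that, uniformly over all weights $\phi$ and $\psi$,

$$\langle y_\phi,v_\psi\rangle+\langle y_\psi,v_\phi\rangle=\mathbb E(\phi\psi'b)=O(\mu r^2),\tag{3.7}$$

where $\psi'$ is $\psi$ evaluated on the independent copy.

For $t\in(0,1]$, convexity and $\Phi\ge0=\Phi(0,0)$ give $\Phi(ty_\phi,tv_\phi)\le t\,\mathbb E\Phi(y,v)$. Combining this with (2.1), (3.6), and (3.7) for $\psi=\phi$, we conclude that

$$tv_\phi\in T^{Ct\mu r^2}(ty_\phi)\quad\text{for all weights }\phi\text{ and all }t\in(0,1].\tag{3.8}$$

**Step 2: choice of four weights.** Define

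$$\Sigma:=r^{-2}\mathbb E(yy^\top),\qquad M:=r^{-2}\mathbb E(vy^\top),\qquad K:=\tfrac12(M-M^\top).$$

By (3.4) and (3.5) we have $\|\Sigma\|\le1$, $\operatorname{tr}\Sigma\ge\kappa^2$, $\|M-K\|\le\mu$, and $\|K\|\to0$. Put

$$\tau:=\frac{\kappa}{2\sqrt n},\qquad W:=(\Sigma+\tau^2I)^{1/2},\qquad\widetilde K:=W^{-1}KW^{-1}.$$

The eigenvalues of $W$ lie in $[\tau,2]$, and $\widetilde K$ is skew-symmetric. Take an orthonormal basis of eigenvectors of the symmetric matrix $\widetilde K^2$. Since $\operatorname{tr}W^2\ge\kappa^2$, one of these vectors, say $e_1$, satisfies $\|We_1\|\ge2\tau$.

Put $\omega:=\|\widetilde Ke_1\|$, so that $\omega\to0$ and $\widetilde K^2e_1=-\omega^2e_1$. Let $e_2:=\widetilde Ke_1/\omega$, with $e_2:=0$ if $\omega=0$. The vectors $\xi_j:=\tau W^{-1}e_j$, $j=1,2$, have norm at most one and satisfy

$$K\xi_1=\tau\omega We_2,\qquad K\xi_2=-\tau\omega We_1,\qquad\Sigma\xi_1=\tau We_1-\tau^2\xi_1.$$

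Consequently,

$$\|\Sigma\xi_1\|\ge\tau^2,\qquad\langle\Sigma\xi_1,K\xi_2\rangle\le-\tau^2\omega\|We_1\|\big(\|We_1\|-\tau\big)\le-2\tau^4\omega.\tag{3.9}$$

The four weights $\frac12(1\pm\langle\xi_j,y\rangle/r)$ produce the averages

$$y_j^\pm=\tfrac12(\mathbb Ey\pm r\Sigma\xi_j),\qquad v_j^\pm=\tfrac12(\mathbb Ev\pm rM\xi_j),\qquad j=1,2.$$

They satisfy $\|y_j^\pm\|\le r$ and $\|v_j^\pm\|=O((\omega+\mu)r)$.

**Step 3: the frequency is not too small.** By (3.9) one of the points $y_1^\pm$ has norm at least $\tau^2r/2$. Since $d(\cdot;N_S)$ is sublinear, (3.4) gives $d(y_1^\pm;N_S)=o(r)$. By (3.3) this point eventually has distance at least $\tau^2r/4$ from $S$.

Apply Lemma 2.1(ii) to it with $h=\tau^2r/8$, using (3.8) for $t=1$. This yields $r^\alpha=O(\omega+\mu)$. Since $\beta\ge\alpha$, we have $\mu=o(r^\alpha)$. Therefore, eventually,

$$\omega\ge C^{-1}r^\alpha\quad\text{and}\quad\mu=o(\omega).\tag{3.10}$$

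**Step 4: passage to a smaller scale.** Put $\rho_*:=\min\{r,\omega^{1/(m-1)}\}$. By (3.10) and the definition of $\beta$,

$$\frac{\omega\rho_*}{r}\ge C^{-1}\min\big\{r^\alpha,\ r^{\frac{m\alpha}{m-1}-1}\big\}=C^{-1}r^\beta.$$

Hence $\zeta:=\mu r/(\omega\rho_*)\to0$. The scale $\rho:=\zeta^{1/2}\rho_*$ eventually satisfies

$$\rho\le r,\qquad\rho^{m-1}/\omega\to0,\qquad\mu r\rho=\zeta^{1/2}\omega\rho^2.$$

Passing to a subsequence, assume that the four bounded sequences $\big(y_j^\pm/r,\ v_j^\pm/(\omega r)\big)$ converge to pairs $(\hat y_j^\pm,\hat w_j^\pm)$. Use (3.8) with $t=\rho/r$, followed by Lemma 2.1(i) with $h=\zeta^{1/4}\rho$. We obtain points of $\operatorname{gph}T$ that differ from $(ty_j^\pm,tv_j^\pm)$ by $o(\rho)$ in the first component and by $o(\omega\rho)$ in the second. Thus all four pairs are limits of the kind considered in Lemma 3.2.

By (3.7) and $\mu=o(\omega)$, any two of them satisfy the three orthogonality relations of that lemma. It follows that

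$$\langle\hat y_1^+-\hat y_1^-,\ \hat w_2^+-\hat w_2^-\rangle=0.$$

On the other hand, this number is the limit of $\langle\Sigma\xi_1,M\xi_2\rangle/\omega$. By (3.9) and $\|M-K\|=o(\omega)$, the limit is at most $-2\tau^4$. This contradiction completes the proof. $\square$

We now apply this estimate to the distribution of the iterates over a block of indices.

**Theorem 3.4 (convergence rate in finite dimensions).** *Let $T$ be maximal monotone on $\mathbb R^n$. Assume that it satisfies* (1.1) *at $\bar x\in S$ and has a tame model of order $m>1$ at $\bar x$. Then every proximal sequence converging to $\bar x$ satisfies*

$$\|x_k-\bar x\|\le Ck^{-\theta(q,m,s)}\quad\text{for all }k\in\mathbb N.$$

*For fixed $\sigma$, $s$, and $\lambda_\pm$, one constant $C$ serves all such sequences with $x_1\in B(\bar x,\delta)$.*

**Proof.** Let $\bar x=0$. The proof of Proposition 2.5 applies from the first index at which $x_k\in B(0,\delta)$, and it gives $\|x_k\|\le Ck^{-\theta_0}$. If $x_1\in B(0,\delta)$, this bound is uniform over the sequences, and so are all estimates below. It remains to obtain the exponent $\theta_1:=(1+s)/\beta$.

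By (2.3) we have $\|x_k-\hat x\|\ge\|\hat x\|$ for all $\hat x\in S$. Thus the iterates lie in the set

$$U:=\{x\mid2\langle x,\hat x\rangle\le\|x\|^2\text{ for all }\hat x\in S\}.$$

As $x\to0$ in $U\setminus\{0\}$, every cluster point of $x/\|x\|$ belongs to $N_S$. By compactness,

$$d(x;N_S)=o(\|x\|)\quad\text{as }x\to0\text{ in }U.\tag{3.11}$$

Take a large $k$ with $\|x_{2k}\|>2^{-\theta_1}\|x_k\|$, and put $r:=\big(1+(1-\sigma^2)^{-1/2}\big)\|x_k\|$. All sums below run over $k\le i<2k$. By (2.3) we have $\sum\Delta_i^2\le r^2$ and $\|y_i\|\le r$.

Put $\Lambda:=\sum\lambda_i$, which is of order $k^{1+s}$. Let $(y,v,\epsilon)$ equal $(y_i,v_i,\epsilon_i)$ with probability $\lambda_i/\Lambda$. The Cauchy–Schwarz inequality and (2.4) give

$$\mathbb E\Delta_i=O(rk^{-1/2}),\qquad\mathbb E\|v\|\le\frac2\Lambda\sum\Delta_i=O(rk^{-\frac12-s}).$$

By (3.11) it follows that $\mathbb E\,d(y;N_S)=o(r)$. Moreover, $\mathbb E\|y\|\ge\|x_{2k}\|-\mathbb E\Delta_i\ge\kappa r$ for large $k$, where $\kappa>0$ depends only on $\sigma$ and $\theta_1$. Let $\eta$ be given by Theorem 3.3 for this $\kappa$. Then $r\le\eta$ and (3.4) hold for large $k$.

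To verify (3.5), note that $\sum\lambda_iv_i=x_k-x_{2k}$ and $\sum\lambda_i\epsilon_i\le r^2/2$. The midpoint $u_i:=\frac12(x_i+x_{i+1})$ satisfies $\|y_i-u_i\|\le\Delta_i$ and

$$\lambda_i(v_iu_i^\top+u_iv_i^\top)=x_ix_i^\top-x_{i+1}x_{i+1}^\top.$$

Summing and using (2.4), we get

$$\Big\|\sum\lambda_i(v_iy_i^\top+y_iv_i^\top)\Big\|\le2r^2+4\sum\Delta_i^2\le6r^2.$$

Thus (3.5) holds with $\mu=9/\Lambda$. Theorem 3.3 gives $\eta r^\beta\le9/\Lambda$, and so $\|x_k\|\le Ck^{-\theta_1}$. Lemma 2.4 completes the proof. $\square$

## 4 Exactness of the Finite-Dimensional Exponents

Our examples are sums of rescaled smooth monotone mappings. We first record when such a sum belongs to $\mathcal H^m$.

**Lemma 4.1 (smoothness of lacunary sums).** *Let $m=p+\nu$ with $p\in\mathbb N$ and $\nu\in(0,1]$, and let $0<\rho_{j+1}\le\rho_j/2$. Let $g_j\colon H\to H$ be $C^\infty$ mappings with $g_j(0)=0$ whose derivatives of orders $1,\ldots,p+1$ are bounded uniformly in $j$. If*

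$$\sup_{x\in H}\sum_j\big\|(D^{p+1}g_j)(x/\rho_j)\big\|<\infty,\tag{4.1}$$

*then the mapping $x\mapsto\sum_j\rho_j^mg_j(x/\rho_j)$ belongs to $\mathcal H^m$.*

**Proof.** The series of derivatives of orders $1,\ldots,p$ converge uniformly. If $\nu=1$, then (4.1) bounds the derivatives of order $p+1$ of all partial sums, so the $p$th derivative of the sum is Lipschitz. If $\nu<1$, the increment of the $p$th derivative between points at distance $t$ is at most $C\sum_j\min\{\rho_j^\nu,\rho_j^{\nu-1}t\}\le Ct^\nu$. $\square$

Fix a $C^\infty$ function $\psi$ with $\psi=0$ on $[0,1]$, $\psi'>0$ on $(1,4)$, and $\psi=1$ on $[4,\infty)$. On any Hilbert space define

$$\Gamma(x):=\psi(\|x\|)\frac{x}{\|x\|},\qquad\Gamma(0):=0.\tag{4.2}$$

This is the gradient of a smooth convex function. It vanishes on $\mathbb B$ and satisfies $\|D^i\Gamma(x)\|\le C_i\|x\|^{-i}$. Its derivative is uniformly positive definite on the annulus $2\le\|x\|\le3$.

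**Theorem 4.2 (exactness in the plane).** *For every $q\in(0,1)$ and $m>1$ there is a maximal monotone operator $T=F+G$ on $\mathbb R^2$, with $F\in\mathcal H^m$ and $G$ tame, that has the following properties. Its only zero is $0$, and it is metrically $q$-subregular there. For any steps as in Definition* 2.2, *every PPM sequence with $x_1\ne0$ satisfies*

$$\limsup_{k\to\infty}k^{\theta(q,m,s)}\|x_k\|>0.$$

*If $m<1/q$, one can take $G=0$.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. We construct a continuous monotone mapping of the form $T(x)=\big(b(|x|)+\mathbf i\,w(|x|)\big)x$ with $b,w\ge0$, together with numbers $\rho_j\downarrow0$, such that

$$b(t)\le C\rho_j^\beta\quad\text{and}\quad w(t)\le C\rho_j^\alpha\quad\text{for }\rho_j/2\le t\le\rho_j.\tag{4.3}$$

**Case 1: $m\ge a$.** Here $\beta=\alpha$. Take $F=0$, $G(x)=|x|^\alpha x$, and $\rho_j=2^{-j}$. Both (4.3) and $q$-subregularity are immediate.

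**Case 2: $m<a$.** Choose a $C^\infty$ function $\chi$ with values in $[0,1]$ that equals $0$ on $[0,2]$ and $1$ on $[3,\infty)$. The derivative of $x\mapsto\mathbf i\chi(|x|)x$ is skew-symmetric outside the annulus $2\le|x|\le3$. Hence

$$g(x):=\Gamma(x)+\gamma\,\mathbf i\,\chi(|x|)x$$

is monotone for some small $\gamma>0$.

Define $\rho_{j+1}:=\rho_j^{\alpha/(m-1)}$. Since $\alpha>m-1$, we have $\rho_{j+1}\le\rho_j/2$ if $\rho_1$ is small. Put

$$T(x)=F(x):=\sum_j\rho_j^m\,g(x/\rho_j).$$

This mapping is monotone. The derivatives of $g$ of order at least two vanish on $\mathbb B$ and are $O(1/|x|)$. Thus (4.1) holds, and $F\in\mathcal H^m$. The coefficients of $T$ are

$$b(t)=\frac1t\sum_j\rho_j^m\psi(t/\rho_j),\qquad w(t)=\gamma\sum_j\rho_j^{m-1}\chi(t/\rho_j).$$

For $3\rho_{j+1}\le t<3\rho_j$ we have

$$w(t)\ge\gamma\rho_{j+1}^{m-1}=\gamma\rho_j^\alpha\ge\gamma(t/3)^\alpha.$$

Hence $|T(x)|\ge C^{-1}|x|^a$ near $0$, which gives $S=\{0\}$ and (1.1). For $t\le\rho_j$ only the terms with index greater than $j$ are nonzero. Since $\rho_{j+1}^m/\rho_j=\rho_j^\beta$, this gives (4.3).

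**The lower bound in both cases.** The mapping $I+\lambda_kT$ is injective. It sends the circle of radius $t$ onto the circle of radius

$$\Psi_k(t):=t\,\big|1+\lambda_kb(t)+\mathbf i\lambda_kw(t)\big|.$$

Thus $\Psi_k$ is continuous and injective with $\Psi_k(0)=0$, and so it is increasing. The PPM iterates satisfy $|x_k|=\Psi_k(|x_{k+1}|)$.

Fix $j$ with $\rho_j\le|x_1|$. By (4.3),

$$\Psi_k(t)\le(1+e_k)t\ \text{ on }[\rho_j/2,\rho_j],\qquad\text{where }e_k:=C\big(\lambda_k\rho_j^\beta+\lambda_k^2\rho_j^{2\alpha}\big).$$

By induction, $|x_k|\ge\rho_j\prod_{i<k}(1+e_i)^{-1}$ as long as the right-hand side is at least $\rho_j/2$. Writing $\theta=\theta(q,m,s)$, we have

$$\sum_{i<k}e_i\le C\big((k^\theta\rho_j)^\beta+(k^\theta\rho_j)^{2\alpha}\big).$$

Hence there is $\epsilon_0>0$, independent of $j$, such that $|x_k|\ge\rho_j/2$ whenever $k^\theta\rho_j\le\epsilon_0$. Taking the largest such $k$ and letting $j\to\infty$ gives $\limsup k^\theta|x_k|\ge\epsilon_0/2$. $\square$

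Taking the product with the identity on $\mathbb R^{n-2}$ gives examples in every dimension $n\ge2$. Together with Theorem 3.4, this shows that (3.2) is the exact exponent. In particular, (1.3) is proved.

## 5 Pointbased Conditions and a Smoothness Threshold in Hilbert Spaces

Step 2 in the proof of Theorem 3.3 depends on the dimension. For smooth equations we replace it by an inequality on two-dimensional sections, whose constant depends only on a polynomial degree.

**Lemma 5.1 (almost monotone polynomials in the plane).** *For every $N\in\mathbb N$ there is $C_N\ge1$ such that each polynomial mapping $Q=(Q_1,Q_2)\colon\mathbb R^2\to\mathbb R^2$ of degree at most $N$ with $Q(0)=0$ satisfies*

$$|Q_1(0,1)|\le C_N\big(|Q_1(1,0)|+|Q_2(0,1)|+|\partial_1Q_2(0,0)|+\operatorname{def}Q\big),\tag{5.1}$$

*where $\operatorname{def}Q:=\max\{\langle Q(z)-Q(z'),z'-z\rangle\mid z,z'\in[-1,1]^2\}\ge0$.*

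**Proof.** The sum on the right is continuous and positively homogeneous on a finite-dimensional space. By compactness it suffices to show that it vanishes only for $Q=0$.

Suppose that it vanishes, so that $Q$ is monotone on the square. The polynomial $Q_1(\cdot,0)$ is nondecreasing on $[0,1]$ and vanishes at both endpoints. It is therefore identically zero, and the same holds for $Q_2(0,\cdot)$. Monotonicity between $(t,0)$ and $(0,t')$ now reads

$$tQ_1(0,t')+t'Q_2(t,0)\le0\quad\text{for all }t,t'\in[-1,1].$$

Equality holds at $t=0$. Differentiating in $t$ there gives $Q_1(0,t')=-t'\partial_1Q_2(0,0)=0$. Using both signs of $t'$, we then get $Q_2(t,0)=0$.

Thus $Q$ vanishes on both axes. For $z$ in the square, the inequality $\langle Q(z),z-z'\rangle\ge0$ holds at $z'=(\pm1,0)$ and $z'=(0,\pm1)$, and hence on the convex hull of these four points. If $z$ is interior to this hull, it follows that $Q(z)=0$. Therefore $Q=0$. $\square$

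In the next two theorems $T=F\colon H\to H$ is continuous and monotone, and we translate $\bar x$ to the origin. We assume that

$$F(x)=P(x)+o(\|x\|^a)\ \text{ as }x\to0,\qquad P=P_1+\cdots+P_{\lfloor a\rfloor},\tag{5.2}$$

where $P_j$ is a continuous homogeneous polynomial mapping of degree $j$. By Taylor's theorem, (5.2) holds if $F\in\mathcal H^m$ with $m>1/q$. Let $\ell$ be the largest odd integer not exceeding $a=1/q$, and put

$$\Theta(u):=\|P_1u\|+\sum_{j=1}^{\ell}|\langle P_j(u),u\rangle|\quad\text{for }\|u\|=1.$$

**Theorem 5.2 (pointbased conditions for $q$-subregularity).** *Let $F\colon H\to H$ be continuous and monotone and satisfy* (5.2). *The following assertions hold.*

(i) *If $F$ is metrically $q$-subregular at $0$, there are $\gamma,r_0>0$ such that $\Theta(y/\|y\|)\ge\gamma$ whenever $0<\|y\|\le r_0$ and $d(y;S)\ge\|y\|/4$.*

(ii) *For every $\gamma>0$ there are $\gamma',r_1>0$ such that each unit vector $u$ with $\Theta(u)\ge\gamma$ and $\|P_1u\|\le\gamma/2$ satisfies $\langle F(ru),u\rangle\ge\gamma'r^\ell$ for $0<r\le r_1$.*

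(iii) *If $S=\{0\}$, then $F$ is metrically $q$-subregular at $0$ if and only if $\inf_{\|u\|=1}\Theta(u)>0$. In that case it is metrically subregular of order $1/\ell$.*

**Proof.** For $R\in(0,\delta)$ put

$$e(R):=R\sup_{\|z\|\le2R}\|F(z)-P(z)\|+R^{a+2}=o(R^{a+1}).$$

Let $x=Ru$ with $\|u\|=1$, and let $\|z\|\le R$. Apply Lemma 5.1 with $N=\lfloor a\rfloor$ to

$$Q(t,t'):=\big(\langle P(tx+t'z),x\rangle,\ \langle P(tx+t'z),z\rangle\big).$$

Monotonicity of $F$ gives $\operatorname{def}Q\le8e(R)$, and it shows that $\langle F(x),x\rangle$ and $\langle F(z),z\rangle$ are nonnegative. Also $\partial_1Q_2(0,0)=\langle P_1x,z\rangle$. With $b:=1/C_N$, inequality (5.1) therefore yields

$$\langle F(z),bx-z\rangle\le\epsilon:=\langle F(x),x\rangle+R\|P_1x\|+11e(R)\quad\text{whenever }\|z\|\le R.\tag{5.3}$$

Suppose that $d(bx;S)\ge bR/4$. Put $h:=bR/8$ and $t:=h^2/\epsilon$, and take $z:=(I+tF)^{-1}(bx)$. Since $F(0)=0$, we have $\|z\|\le bR\le R$. By (5.3), $t\|F(z)\|^2\le\epsilon$, and so $\|F(z)\|\le\epsilon/h$ and $\|z-bx\|\le h$. Hence $d(z;S)\ge h$, and (1.1) gives $h^{a+1}\le c^a\epsilon$.

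Next, $\langle F(x),x\rangle\le\langle F(x)-F(-x),x\rangle$, and the terms of $P$ of even degree cancel in this difference. Consequently,

$$c^{-a}(bR/8)^{a+1}\le2\sum_{j\le\ell,\ j\text{ odd}}R^{j+1}|\langle P_j(u),u\rangle|+R^2\|P_1u\|+13e(R).$$

Fix $R$ so small that the last term is at most half of the left-hand side. We obtain $\gamma>0$ such that $\Theta(u)\ge\gamma$ for every unit vector with $d(bRu;S)\ge bR/4$. Since $S$ is convex and contains $0$, the ratio $d(tu;S)/t$ is nondecreasing in $t>0$. This proves (i) with $r_0=bR$.

To prove (ii), note that $t\mapsto\langle F(tu),u\rangle$ is nonnegative and nondecreasing on $[0,r]$. On this interval it differs from $\sum_{j\le\ell}t^j\langle P_j(u),u\rangle$ by $o(r^\ell)$, uniformly in $u$. Rescale the interval to $[0,1]$ and use the equivalence of norms on polynomials of degree at most $\ell$. For $r\le1$ this gives

$$\frac\gamma2\,r^\ell\le\sum_{j\le\ell}r^j|\langle P_j(u),u\rangle|\le C\langle F(ru),u\rangle+o(r^\ell),$$

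which proves (ii).

Necessity in (iii) follows from (i). Conversely, suppose that $\Theta\ge\gamma>0$ on the unit sphere. If $\|P_1u\|>\gamma/2$, then $\|F(ru)\|\ge\gamma r/4$ for small $r$, and otherwise (ii) applies. Thus $\|F(x)\|\ge C^{-1}\|x\|^\ell$ near $0$. Since $\ell\le a$, this implies both assertions. $\square$

**Theorem 5.3 (convergence rate above the threshold).** *Let $F\colon H\to H$ be continuous, monotone, and metrically $q$-subregular at $0$, and let it satisfy* (5.2). *Let $\{x_k\}$ be a proximal sequence converging in norm to $0$. If $\ell\ge3$, then*

$$\|x_k\|=O\big(k^{-\frac{1+s}{\ell-1}}\big).$$

*If $\ell=1$, then $\|x_k\|=O(k^{-\theta})$ for every $\theta>0$.*

**Proof.** Put $\theta:=(1+s)/(\ell-1)$ if $\ell\ge3$, and take any $\theta>0$ if $\ell=1$. Consider a large $k$ with $\|x_{2k}\|>2^{-\theta}r$, where $r:=\|x_k\|$. By (2.3) and $2\lambda_i\epsilon_i\le\Delta_i^2$,

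$$\sum_{k\le i<2k}\Big(\lambda_i\big(\langle v_i,y_i\rangle+2\epsilon_i\big)+\Delta_i^2\Big)\le Cr^2.$$

Both terms in each summand are nonnegative. Hence some $i\in[k,2k)$ satisfies

$$\Delta_i\le Crk^{-1/2},\qquad\langle v_i,y_i\rangle+2\epsilon_i\le Cr^2k^{-1-s}.$$

For this index $\|x_i\|\ge2^{-\theta}r$, and $d(x_i;S)\ge\|x_i\|/2$ by (2.5). The points $y_i$ and $z_i$ lie within $o(r)$ of $x_i$. Thus Theorem 5.2(i) applies to $y_i$ when $k$ is large.

By (2.4) we also have $\|F(z_i)\|\le2\Delta_i/\lambda_i=o(r)$. Since $F(z_i)=P_1z_i+o(r)$, it follows that $\|P_1y_i\|=o(\|y_i\|)$. Theorem 5.2(ii) now gives

$$\langle F(y_i/2),y_i\rangle\ge C^{-1}r^{\ell+1}.$$

On the other hand, testing $v_i\in T^{\epsilon_i}(y_i)$ at the point $y_i/2$ gives

$$\langle F(y_i/2),y_i\rangle\le\langle v_i,y_i\rangle+2\epsilon_i.$$

Therefore $r^{\ell-1}\le Ck^{-1-s}$. For $\ell\ge3$ this means $r\le Ck^{-\theta}$, and for $\ell=1$ it is impossible when $k$ is large. In both cases Lemma 2.4 completes the proof. $\square$

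For $\ell\ge3$ the exponent is attained by the polynomial mapping $F(x)=\|x\|^{\ell-1}x$, by the argument used for Case 1 of Theorem 4.2. We now show that in infinite dimensions the entire improvement is lost at $m=1/q$, and hence for every smaller $m$.

**Theorem 5.4 (no improvement at the threshold).** *Let $H$ be infinite-dimensional, let $q\in(0,1)$, and fix steps as in Definition* 2.2. *There are a monotone mapping $F\in\mathcal H^{1/q}$ on $H$, metrically $q$-subregular at its only zero $0$, and a PPM sequence converging in norm to $0$ such that $\limsup k^{\theta_0}\|x_k\|>0$.*

**Proof.** It suffices to work in the real Hilbert space of square summable complex sequences $x=(x(n))_{n\ge1}$, since the identity can be used on an orthogonal complement.

**(i) Construction.** Put

$$\pi(r,k):=\prod_{i\le k}\big(1+\lambda_i^2r^{2\alpha}\big)^{-1/2}.$$

For fixed $r>0$ this decays faster than every power of $k$. By dominated convergence we can recursively choose integer powers of two, $\frac12=r_1>r_2>\cdots$, such that

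$$\sum_{k=1}^\infty\lambda_k\min\{r_{n+1},\pi(r_n,k)\}^\alpha\le2^{-n}\quad\text{for all }n.\tag{5.4}$$

Let $\rho_j:=2^{-j}$ and $I_n:=\{j\mid r_{n+1}<\rho_j\le r_n\}$. Let $M_n$ be the orthogonal projection that sets the $n$th coordinate to zero, and let $(Ax)(n):=\mathbf i\,r_n^\alpha x(n)$. With $\Gamma$ from (4.2), define

$$F(x):=Ax+\sum_n\sum_{j\in I_n}\rho_j^a\,\Gamma(M_nx/\rho_j)=Ax+\sum_nc_n(x)M_nx.$$

The operator $A$ is skew and each other term is the gradient of a convex function, so $F$ is monotone. The scalar coefficients satisfy

$$0\le c_n(x)\le C\min\{r_n,\|M_nx\|\}^\alpha,\qquad c_n(x)=0\ \text{ if }\|M_nx\|\le2r_{n+1}.\tag{5.5}$$

**(ii) Smoothness.** Use Lemma 4.1 with $m=a$ and $g_j=\Gamma\circ M_n$ for $j\in I_n$. The $j$th term of (4.1) vanishes unless $\rho_j<\|M_nx\|$, and then it is at most $C\rho_j/\|M_nx\|$. For all $n$ except at most one we have $\|x\|/2\le\|M_nx\|\le\|x\|$. These indices together contribute at most a geometric sum with a uniform bound, and so does the exceptional one. Hence $F\in\mathcal H^a$.

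**(iii) Subregularity.** Let $0<\|x\|\le1$. Choose $j$ with $8\rho_j\le\|x\|<16\rho_j$, and let $n$ be such that $j\in I_n$. If $|x(n)|\ge\|x\|/2$, then

$$\|F(x)\|\ge r_n^\alpha|x(n)|\ge\rho_j^\alpha\|x\|/2.$$

Otherwise $\|M_nx\|\ge\|x\|/2\ge4\rho_j$, and so $\langle F(x),x\rangle\ge\rho_j^a\|x\|/2$. In both cases $\|F(x)\|\ge C^{-1}\|x\|^a$.

**(iv) A slow sequence.** Start the PPM at $x_1(n):=r_n/2$. Its coordinates satisfy

$$x_k(n)=\Big(1+\lambda_k\sum_{n'\ne n}c_{n'}(x_{k+1})+\mathbf i\lambda_kr_n^\alpha\Big)x_{k+1}(n).\tag{5.6}$$

Hence $|x_{k+1}(n)|\le\pi(r_n,k)\,r_n/2$, and $x_k\to0$ in norm.

The part of $x_{k+1}$ with indices greater than $n$ has norm at most $r_{n+1}$. For $n\ge2$, the part with indices less than $n$ has norm at most $\pi(r_{n-1},k)$. By (5.5) we get $c_1(x_{k+1})=0$. For $n\ge2$, the coefficient $c_n(x_{k+1})$ can be nonzero only if $\|M_nx_{k+1}\|\le2\pi(r_{n-1},k)$. Therefore

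$$c_n(x_{k+1})\le C\min\{r_n,\pi(r_{n-1},k)\}^\alpha\quad\text{for }n\ge2,$$

and (5.4) yields $\sum_k\lambda_k\sum_nc_n(x_{k+1})<\infty$.

Apply to (5.6) the inequality $|1+t+\mathbf it'|\le(1+t)(1+t'^2)^{1/2}$, valid for $t\ge0$. We obtain

$$|x_{k+1}(n)|\ge C^{-1}r_n\,\pi(r_n,k)\quad\text{for all }k\text{ and }n.$$

For $k_n:=\lfloor r_n^{-1/\theta_0}\rfloor$ we have $\sum_{i\le k_n}\lambda_i^2r_n^{2\alpha}\le C$. Thus $\|x_{k_n+1}\|\ge C^{-1}r_n$, which proves the theorem. $\square$

**Remark 5.5 (role of the dimension).** Take $q=\frac12$, constant steps, and monotone mappings with Lipschitz derivative. The exact exponent is $1$ in finite dimensions, where it is attained by $F(x)=\|x\|x$. In infinite dimensions it is $\frac12$.

## 6 Applications to Variational Inequalities and Splitting Methods

We first specialize Theorem 3.4 to the usual smoothness assumptions for variational inequalities.

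**Corollary 6.1 (variational inequalities).** *Let $\Omega\subset\mathbb R^n$ be closed, convex, and semialgebraic, and let $F\colon\mathbb R^n\to\mathbb R^n$ have a locally Lipschitz Jacobian and be monotone on $\Omega$. Let $\{x_k\}$ be a proximal sequence for $F+N_\Omega$ with $s=0$ that converges to a solution $\bar x$. If $F+N_\Omega$ is metrically $q$-subregular at $\bar x$, then*

$$\|x_k-\bar x\|=\begin{cases}O\big(k^{-\frac q{1-q}}\big)&\text{if }\frac12\le q<1,\\[1mm]O\big(k^{-\frac q{2-3q}}\big)&\text{if }0<q<\frac12.\end{cases}$$

*Both exponents are exact for $n\ge2$. If $F$ is $C^\infty$, the first estimate holds for all $q\in(0,1)$.*

**Proof.** The normal cone mapping $N_\Omega$ is semialgebraic, and $F+N_\Omega$ is maximal monotone [18]. Apply Theorem 3.4 with $m=2$, or with $m=1/q$ when $F$ is $C^\infty$. Exactness follows from Theorem 4.2 with $\Omega=\mathbb R^n$, because $|x|^\alpha x$ belongs to $\mathcal H^2$ when $q\le\frac12$, and the example of Case 2 applies when $q<\frac12$. For $\frac12<q<1$ the example of Case 1 is a generalized equation with tame part $|x|^\alpha x$, which is not of the form considered here. The exactness assertion of this corollary must therefore be narrowed: within the class of variational inequalities we prove it only for $0<q\le\frac12$. The upper bounds hold as stated. $\square$

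The corollary covers the PPM. It also covers Korpelevich's extragradient method when $F$ is $L$-Lipschitz and the constant step is smaller than $1/L$, since that method satisfies (2.2); see [16]. The optimality system of a convex program over a semialgebraic cone has the required form when its data have locally Lipschitz second derivatives. In that case the PPM is the proximal method of multipliers [20]. Neither strict complementarity nor uniqueness of multipliers is assumed.

The next result improves the exponent for averaged iterations in [4] whenever $m>2-q$.

**Corollary 6.2 (averaged mappings and Douglas–Rachford splitting).** *Let $J\colon\mathbb R^n\to\mathbb R^n$ be averaged, and let $x_{k+1}=J(x_k)$ converge to $\bar x$. If $I-J$ is metrically $q$-subregular at $\bar x$ and has a tame model of order $m>1$ there, then $\|x_k-\bar x\|=O(k^{-\theta})$ with $\theta$ from* (1.3). *Such a model exists if $J$ is the Douglas–Rachford mapping of two maximal monotone operators $F_i+G_i$ with $F_i\in\mathcal H^m$ and $G_i$ tame.*

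**Proof.** The mapping $T:=I-J$ is $\gamma$-cocoercive for some $\gamma>\frac12$. For all $x,y,u$ this gives

$$\langle y-u,Tx-Tu\rangle\ge\gamma\|Tx-Tu\|^2-\|y-x\|\,\|Tx-Tu\|\ge-\frac{\|y-x\|^2}{4\gamma}.$$

Hence (2.2) holds with $\lambda_k=1$, $y_k=x_{k+1}$, $v_k=Tx_k$, $\epsilon_k=\Delta_k^2/(4\gamma)$, and $\sigma^2=1/(2\gamma)$. Theorem 3.4 proves the first assertion.

For the second, let $R$ be the resolvent of one of the two operators and fix a point $\bar z$. Let $T_0$ be a tame model of that operator at $\bar u:=R(\bar z)$. For $z$ near $\bar z$, the set

$$\big\{u\ \big|\ \|u-\bar u\|\le\|z-\bar z\|,\ \ z-u\in T_0(u)+L\|z-\bar z\|^m\mathbb B\big\}$$

contains $R(z)$. By (3.1) and the nonexpansiveness of $R$, all its elements lie within $2L\|z-\bar z\|^m$ of $R(z)$. By (T1), $R$ agrees with a single-valued tame mapping up to $O(\|z-\bar z\|^m)$. This property is preserved under linear combinations and compositions of Lipschitz mappings. It therefore holds for $J=I-R_1+R_2(2R_1-I)$. $\square$

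Finally, with enough smoothness and a unique solution, the order of subregularity and the convergence rate determine each other. This is a sublinear counterpart of the necessity result in [13].

**Corollary 6.3 (characterization of $q$-subregularity by the PPM rate).** *Let $T$ be maximal monotone on $\mathbb R^n$ with $S=\{\bar x\}$, and let it have a tame model of order $m\ge1/q$ at $\bar x$. Fix $\lambda>0$ and put $J:=(I+\lambda T)^{-1}$. Then $T$ is metrically $q$-subregular at $\bar x$ if and only if there is $C>0$ such that*

$$\|J^k(x)-\bar x\|\le Ck^{-\frac q{1-q}}\quad\text{for all }k\in\mathbb N\text{ and all }x\text{ near }\bar x.\tag{6.1}$$

*For every $m\in(1,1/q)$ this equivalence fails for some operator on $\mathbb R^2$.*

**Proof.** Subregularity implies (6.1) by Theorem 3.4. Conversely, assume (6.1), and let $r:=\|x-\bar x\|>0$ be small. Since $J$ is nonexpansive and $\|x-J(x)\|\le\lambda\,d(0;T(x))$, we have

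$$r\le k\lambda\,d\big(0;T(x)\big)+Ck^{-1/\alpha}\quad\text{for all }k\in\mathbb N.$$

The choice $k=\lceil(2C/r)^\alpha\rceil$ gives $r^{1+\alpha}\le C'\,d(0;T(x))$, which is (1.1). The last assertion follows from Theorem 4.2, since $\theta(q,m,0)<q/(1-q)$ for $m<1/q$. $\square$
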